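\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand\HH{\mathcal H}
\newcommand\R{\mathbb R}
\newcommand\CC{\mathcal C}
\newcommand\LL{\mathcal L}
\newcommand\NN{\mathcal N}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\fix{fix}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\dom{dom}

\title{A nonexpansive secant update: superlinear convergence to fixed points with logarithmic dependence on conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Quasi-Newton accelerations of operator splitting, such as SuperMann, use Broyden's update because fixed-point residuals have nonsymmetric Jacobians. Their theory is weaker than that of BFGS: boundedness of the inverse matrices has to be assumed, and the known rates degrade polynomially with the conditioning. We introduce a counterpart of BFGS for this setting, a rank-one secant update that preserves nonexpansiveness and decreases a log-determinant potential. For smooth operators on $\R^n$, the resulting method converges locally at the rate $(36n\log(2\gamma)/k)^{k/2}$, where $\gamma$ is the modulus of metric subregularity. It uses one evaluation per iteration and no initial Jacobian estimate, and solutions need not be isolated. A dimension-free form of the bound is optimal among all deterministic methods, up to the constant. A globalized version converges superlinearly under metric subregularity and mere differentiability at the limit, with no assumption on the generated matrices, and also in Hilbert spaces if the derivative is compact. For nonsmooth strongly monotone inclusions we obtain a global nonasymptotic bound.
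\end{abstract}

\section{Introduction}
Most splitting algorithms of convex optimization are Krasnosel'ski\u{\i}-Mann (KM) iterations of a nonexpansive operator $T$. They are cheap and globally convergent, but slow on ill-conditioned problems. The SuperMann scheme of Themelis and Patrinos \cite{TP} addresses this by applying a quasi-Newton method to the residual $R=I-T$. It needs only evaluations of $T$, and it converges superlinearly under metric subregularity, a condition that allows nonisolated solutions.

Two gaps remain between that result and its goal. First, the theorem in \cite[\S VI-C]{TP} assumes that the inverse Broyden matrices stay bounded. This is a hypothesis on the run of the algorithm, and it is most doubtful when the Jacobian being approximated is singular. Second, the theorem is asymptotic, so it does not say whether ill conditioning has been overcome. The explicit rates proved since for secant methods on nonsymmetric equations either require an accurate initial Jacobian \cite{LYZ} or depend polynomially on the condition number \cite{JM}.

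For minimization, BFGS offers much more. It preserves positive definiteness, corrects its own errors \cite{BN}, and reaches its superlinear phase after a number of steps that is logarithmic in the condition number \cite{RN}. As noted in \cite{TP}, however, it relies on a symmetry that residuals of nonexpansive operators lack. We show that nonexpansiveness can take the place of symmetry.

\subsection{Proposed methodology}
Let $G$ be a linear model of $T$ with $\|G\|<1$, and let $s=w-x$ and $t=Tw-Tx$. We propose
\begin{equation}\label{eq:update}
G^+=G+\frac{(t-Gs)\otimes p}{\ip ps},\qquad p=s-G^*t,
\end{equation}
where $(a\otimes b)x=\ip bx a$. Broyden's update \cite{Broyden} is the same formula with $p=s$. We call \eqref{eq:update} the \emph{hyperbolic update}, because it moves the graph of $G$ by a rotation that preserves the indefinite form $\|s\|^2-\|t\|^2$. To our knowledge it is new.

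\subsection{Contributions}
\begin{enumerate}
\item[(1)] The update keeps $\|G\|<1$ and satisfies a Pythagorean identity for a log-determinant potential, which remains useful when the data are nonlinear (Theorem \ref{thm:potential}).
\item[(2)] The resulting quasi-Newton method obeys a dimension-free bound (Theorem \ref{thm:master}) that no deterministic method can improve, except for the constant (Proposition \ref{prop:lower}).
\item[(3)] Near a smooth, metrically subregular and possibly nonisolated solution, its superlinear phase begins after $O(n\log2\gamma)$ iterations (Theorem \ref{thm:local}).
\item[(4)] A globalized version attains the superlinear convergence sought in \cite{TP} with no hypothesis on the matrices (Theorem \ref{thm:global}). For \emph{every} nonexpansive operator on $\R^n$, it is superlinearly convergent for almost every right-hand side that admits a solution (Corollary \ref{cor:generic}).
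\item[(5)] A damped version solves strongly monotone inclusions at a global rate that approaches that of an unknown preconditioner, without any differentiability (Theorem \ref{thm:monotone}).
\end{enumerate}

\subsection{Paper organization}
Section \ref{sec:examples} illustrates the difficulties with Broyden's update, and Section \ref{sec:notation} fixes the notation. The update is studied in Section \ref{sec:update}, the quasi-Newton scheme in Section \ref{sec:QN}, and its globalization in Section \ref{sec:global}. Section \ref{sec:monotone} treats monotone inclusions and Section \ref{sec:comparisons} discusses related work. The longer proofs are in the Appendix.

\section{Motivating examples}\label{sec:examples}
Broyden's update can turn good data into a singular model. Let
\[
G=\begin{pmatrix}0&0\\0.8&0\end{pmatrix},\qquad s=\begin{pmatrix}0\\1\end{pmatrix},\qquad t=\begin{pmatrix}0.25\\0.8\end{pmatrix}.
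\]
Then $\|G\|<1$, and the pair $(s,t)$ is compatible with firm nonexpansiveness. Broyden's update and \eqref{eq:update} give, respectively,
\[
\begin{pmatrix}0&0.25\\0.8&0.8\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-0.16&0.25\\0.288&0.8\end{pmatrix}.
\]
The first matrix has eigenvalue $1$, so the next quasi-Newton step is undefined. The second has norm less than $1$. Powell's modification \cite{Powell70}, used in \cite{TP}, prevents exact singularity but gives no uniform bound on the inverses.

Truncating the directions so that $\|d_k\|\le D\|Rx_k\|$ secures global convergence, but it can destroy the superlinear rate. Take $R=\operatorname{diag}(0,\frac12)$, whose zeros form a line, and suppose that the first row of the Broyden approximation of $R$ is $(1/D,\,1)$. All residuals have first component zero, so this row never changes, with or without Powell's modification. Every direction is then a multiple of $(1,-1/D)$, and after truncation $\|R(x_k+d_k)\|\ge\frac12\|Rx_k\|$ for all $k$. Near a nonisolated solution, part of the model is thus frozen, and the analysis has to account for that part.

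\section{Notation and known results}\label{sec:notation}
\subsection{Hilbert spaces and bounded linear operators}
Throughout, $\HH$ is a real separable Hilbert space, $\bar B(x,\varrho)$ is a closed ball, and $\|x\|_W^2=\ip x{Wx}$. Determinants are Fredholm determinants \cite{Simon}, and HS stands for Hilbert-Schmidt. We let $\CC$ be the set of linear operators of norm less than $1$. For $G\in\CC$ we put $W_G=(I-GG^*)^{-1}\succeq I$, and note that
\begin{equation}\label{eq:H}
\|(I-G)^{-1}\|\le2\|W_G\|.
\end{equation}
For $A,G\in\CC$, Hua's identity \cite{Hua} reads
\begin{equation}\label{eq:Hua}
(I-AG^*)W_G(I-GA^*)=I-AA^*+(G-A)(I-G^*G)^{-1}(G-A)^*.
\end{equation}
It follows by expanding both sides and using $W_GG=G(I-G^*G)^{-1}$.

\subsection{Nonexpansive operators}
An operator $T$ with residual $R=I-T$ is \emph{firmly nonexpansive} (FNE) if
\[
\|Tx-Tx'\|^2+\|Rx-Rx'\|^2\le\|x-x'\|^2,
\]
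or equivalently $\ip{Rx-Rx'}{x-x'}\ge\|Rx-Rx'\|^2$, for all $x,x'$. In that case $\fix T$ is closed and convex, and $\|RTx\|\le\|Rx\|$ \cite{BC}. If $T$ is nonexpansive, then $\frac12(I+T)$ is FNE and has the same fixed points, so assuming firm nonexpansiveness loses no generality.

The residual is \emph{metrically subregular} at $x_\star\in\fix T$ with modulus $\gamma\ge1$ if $\dist(x,\fix T)\le\gamma\|Rx\|$ for all $x$ near $x_\star$. We assume throughout that the algorithms never hit an exact solution, since they can stop if they do.

\subsection{Graphs of contractions}
On $\HH\times\HH$ consider the indefinite form $[(s,t),(s',t')]=\ip s{s'}-\ip t{t'}$. For $G\in\CC$, the subspaces
\[
\LL_G=\{(a,Ga):a\in\HH\}\qquad\text{and}\qquad\LL_G^-=\{(G^*b,b):b\in\HH\}
\]
are orthogonal for this form. They are Hilbert spaces under $[\cdot,\cdot]$ and $-[\cdot,\cdot]$ respectively, and we denote both norms by $|\cdot|$. Every $v=(s,t)$ splits as $v=v_++v_-$ along these subspaces, with $b=W_G(t-Gs)$ and $a=s-G^*b$. Therefore
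\[
[v,v]=|v_+|^2-|v_-|^2\quad\text{and}\quad|v_-|=\|\pi_Gv\|,\qquad\text{where }\pi_Gv=W_G^{1/2}(t-Gs).
\]
We call $v$ \emph{positive} if $[v,v]>0$. Its \emph{angle} $\theta=\angle(v,G)\ge0$ with $G$ is then defined by
\begin{equation}\label{eq:angle}
\tanh\theta=\frac{|v_-|}{|v_+|},\qquad\text{equivalently}\qquad\sinh^2\theta=\frac{\|\pi_Gv\|^2}{[v,v]}.
\end{equation}

\begin{lem}\label{lem:angle}
Suppose that $1-\|A\|^2\ge1/\kappa>0$, $s\ne0$, and $\|t-As\|\le\eta\|s\|$ with $\eta\le1/(4\kappa)$. Then $v=(s,t)$ satisfies $[v,v]\ge\|s\|^2/(4\kappa)$ and $\angle(v,A)\le2\kappa\eta$.
\end{lem}
\begin{proof}
We have $\|t\|\le(1-\frac1{4\kappa})\|s\|$ and $\|\pi_Av\|^2\le\kappa\eta^2\|s\|^2$. Now use \eqref{eq:angle}.
\end{proof}

\section{The hyperbolic update}\label{sec:update}
\begin{prop}[Nonexpansiveness is preserved]\label{prop:update}
Let $G\in\CC$ and let $v=(s,t)$ be positive. Then \eqref{eq:update} is well defined, $G^+s=t$, $G^+\in\CC$, and $\|G^+-G\|\le2$. Moreover, $\LL_{G^+}=\LL'\oplus\R v$, where $\LL'=\{\ell\in\LL_G:[\ell,v]=0\}$.
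\end{prop}
\begin{proof}
We have $\ip ps=\|s\|^2-\ip t{Gs}>0$. Write any $x$ as $h+\alpha s$ with $h\perp p$, so that $G^+x=Gh+\alpha t$. Since $[(h,Gh),v]=\ip hp$, this describes $\LL_{G^+}$ as claimed. It also gives
\[
\|x\|^2-\|G^+x\|^2=\|h\|^2-\|Gh\|^2+\alpha^2[v,v],
\]
which is at least a fixed positive multiple of $\|x\|^2$. Finally, expanding the squares shows that $\|p\|^2$ and $\|t-Gs\|^2$ are both at most $2\ip ps$.
\end{proof}

To measure the distance between $G,A\in\CC$, we define
\[
\Gamma(G,A)=W_A^{1/2}(G-A)(I-G^*G)^{-1}(G-A)^*W_A^{1/2},\qquad\Psi(G,A)=\log\det\bigl(I+\Gamma(G,A)\bigr).
\]
The \emph{potential} $\Psi$ is nonnegative, and it is finite when $G-A$ is HS. In particular,
\begin{equation}\label{eq:Psi0}
\Psi(0,A)=-\log\det(I-AA^*)=\sum_i\log\frac1{1-\sigma_i(A)^2}.
\end{equation}
A singular value close to $1$ contributes only a logarithm to this sum.

For later use we also consider damped updates. Let $v$ be positive with $\theta=\angle(v,G)>0$, and set
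\[
u=\frac{v_+}{|v_+|},\qquad u'=\frac{v_-}{|v_-|},\qquad v_\phi=u\cosh\phi+u'\sinh\phi\quad(\phi\in\R).
\]
Then $[v_\phi,v_\phi]=1$, and $v_\theta$ is a multiple of $v$. Let $G(\phi)$ be the update of $G$ with the pair $v_\phi$, so that $G(0)=G$ and $G(\theta)=G^+$. If $\theta=0$, then $G^+=G$ and only $\phi=0$ will be used.

\begin{thm}[Self-correction]\label{thm:potential}
For all $A\in\CC$ and $\phi\in\R$,
\begin{equation}\label{eq:Gamma}
\Gamma(G(\phi),A)=\Gamma(G,A)-\pi_Au\otimes\pi_Au+\pi_Av_\phi\otimes\pi_Av_\phi.
\end{equation}
If $G-A$ is HS, $\Theta\ge\angle(v,A)$ and $\phi\ge0$, then
\begin{equation}\label{eq:potential}
\Psi(G(\phi),A)\le\Psi(G,A)-2\log\cosh(\theta-\Theta)+2\log\cosh(\phi-\theta+\Theta),
\end{equation}
with equality if $\Theta=0$.
\end{thm}
\begin{proof}
The operator $\Gamma(G,A)$ is the restriction $\pi_A:\LL_G\to\HH$ times its adjoint. It therefore equals $\sum_i\pi_Ae_i\otimes\pi_Ae_i$ for any orthonormal basis $(e_i)$ of $\LL_G$. By Proposition \ref{prop:update}, $\LL_{G(\phi)}$ is the orthogonal sum of $\R v_\phi$ and $\LL'=\{\ell\in\LL_G:[\ell,u]=0\}$. Hence
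\begin{equation}\label{eq:split}
\Gamma(G(\phi),A)=\Gamma'+\pi_Av_\phi\otimes\pi_Av_\phi
\end{equation}
for some $\Gamma'\succeq0$ that does not depend on $\phi$. This proves \eqref{eq:Gamma}.

By \eqref{eq:Hua}, $I+\Gamma(G,A)=XX^*$ with the invertible operator $X=W_A^{1/2}(I-AG^*)W_G^{1/2}$. Put
\[
\xi=X^{-1}\pi_Au,\qquad\xi'=X^{-1}\pi_Au',\qquad\zeta=\xi\cosh\phi+\xi'\sinh\phi.
\]
Writing $u'=(G^*b,b)$ gives $\xi'=W_G^{-1/2}b$, so $\|\xi'\|=1$. Since $X(I-\xi\otimes\xi)X^*=I+\Gamma'$, we have $\|\xi\|<1$. Thus $\ip\xi{\xi'}=-\tanh\psi$ for some $\psi\in\R$, and by \eqref{eq:Gamma}
\begin{align*}
e^{\Psi(G(\phi),A)-\Psi(G,A)}
&=\det(I-\xi\otimes\xi+\zeta\otimes\zeta)
=(1-\|\xi\|^2)(1+\|\zeta\|^2)+\ip\xi\zeta^2\\
&=(\cosh\phi-\tanh\psi\sinh\phi)^2=\frac{\cosh^2(\phi-\psi)}{\cosh^2\psi}.
\end{align*}
It remains to locate $\psi$. By \eqref{eq:split} and $\|\pi_Av_\theta\|\le\sinh\Theta$,
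\[
e^{\Psi(G(\theta),A)}\le\det(I+\Gamma')\cosh^2\Theta\le e^{\Psi(G(\psi),A)}\cosh^2\Theta.
\]
This says that $\cosh(\theta-\psi)\le\cosh\Theta$, so $|\theta-\psi|\le\Theta$. For $\phi\ge0$, the positive quantity $\cosh\phi-\tanh\psi\sinh\phi$ is nonincreasing in $\psi$. Replacing $\psi$ by $\theta-\Theta$ yields \eqref{eq:potential}.
\end{proof}

If $As=t$, the theorem gives the Pythagorean identity $\Psi(G,A)=\Psi(G^+,A)+2\log\cosh\theta$. Thus $G^+$ is the unique minimizer of $\Psi(G,\cdot)$ subject to the secant equation. This parallels Fletcher's characterization of BFGS \cite{Fletcher}. The update also changes the norm $\|\pi_G\cdot\|$ in a controlled way.

\begin{lem}\label{lem:norm}
If $[z,z]\le0$ and $\phi\ge0$, then $e^{-\phi}\|\pi_Gz\|\le\|\pi_{G(\phi)}z\|\le e^\phi\|\pi_Gz\|$.
\end{lem}
\begin{proof}
For an orthonormal basis $(e_i)$ of $\LL_G$ we have $\|\pi_Gz\|^2=\sum_i[z,e_i]^2-[z,z]$. With $\alpha=[z,u]$ and $\beta=[z,u']$, it follows that
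\[
\|\pi_{G(\phi)}z\|^2-\|\pi_Gz\|^2=[z,v_\phi]^2-\alpha^2=(\alpha^2+\beta^2)\sinh^2\phi+\alpha\beta\sinh2\phi.
\]
Both $|\alpha|$ and $|\beta|$ are at most $\|\pi_Gz\|$, because $|z_+|\le|z_-|$. The right-hand side therefore lies between $(e^{-2\phi}-1)\|\pi_Gz\|^2$ and $(e^{2\phi}-1)\|\pi_Gz\|^2$.
\end{proof}

\section{The quasi-Newton scheme}\label{sec:QN}
\begin{alg}[Hyperbolic quasi-Newton scheme]\label{alg:QN}
Given $x_0\in\HH$, set $G_0=0$ and write $W_k=W_{G_k}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $s_k=-(I-G_k)^{-1}Rx_k$, $w_k=x_k+s_k$, and $t_k=Tw_k-Tx_k$.
\item If $v_k=(s_k,t_k)$ is positive, obtain $G_{k+1}$ from \eqref{eq:update}. Otherwise set $G_{k+1}=G_k$.
\item If $\|Rw_k\|_{W_{k+1}}\le\|Rx_0\|_{W_{k+1}}$, set $x_{k+1}=w_k$. Otherwise set $x_{k+1}=x_0$.
\end{enumerate}
\end{alg}

The scheme has no parameters and no line search, and its first trial point is $Tx_0$. Step 3 serves only to limit early excursions. Each iteration evaluates $T$ once. The inverse of $I-G_k$ is maintained by the Sherman-Morrison formula, and $W_k=I+\Gamma(G_k,0)$ by \eqref{eq:Gamma}. The cost of an iteration is $O(n^2)$ arithmetic operations in $\R^n$, or $O(k)$ vector operations in any $\HH$.

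\subsection{A nonasymptotic rate}
In the next result $A$ is an arbitrary comparison operator, unknown to the algorithm. No differentiability of $T$ is required.

\begin{thm}[Rate of Algorithm \ref{alg:QN}]\label{thm:master}
Let $A\in\CC$ be HS, and suppose that $v_i$ is positive with $\angle(v_i,A)\le\Theta_i$ for all $i<k$. Put
\[
E=\sum_{i<k}\Theta_i^2,\qquad\delta=\frac{\sqrt{\Psi(G_0,A)}+2\sqrt E}{\sqrt k}.
\]
Then $\Psi(G_k,A)\le\Psi(G_0,A)+E$. If $\delta\le\frac16$, then
\[
\|Rx_k\|\le(3\delta)^k\|Rx_0\|_{W_0}.
\]
The same holds when the iterations are counted from any later index.
\end{thm}
\begin{proof}
Let $\theta_i=\angle(v_i,G_i)$ and $\lambda_i=\|Rx_i\|_{W_i}$, and split vectors along $\LL_{G_i}$ and $\LL_{G_i}^-$. Put $\ell=(s_i,G_is_i)$, $z=(0,Rx_i)$ and $z'=(0,Rw_i)$. By step 1,
\[
\ell-z=(s_i,s_i)\qquad\text{and}\qquad v_i=\ell-z'.
\]
The form vanishes on $(s_i,s_i)$, so $|\ell-z_+|=|z_-|=\lambda_i$. Since $|z_+|\le|z_-|$, we get $|\ell|\le2\lambda_i$. The second relation and \eqref{eq:angle} then give $|z'_-|\le(2\lambda_i+|z'_-|)\tanh\theta_i$, that is,
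\begin{equation}\label{eq:step}
\|Rw_i\|_{W_i}\le(e^{2\theta_i}-1)\lambda_i.
\end{equation}
By Lemma \ref{lem:norm} and step 3, $\lambda_{i+1}\le f(\theta_i)\lambda_i$ with $f(\theta)=e^\theta(e^{2\theta}-1)$. The function $\log f$ is concave. Hence $\|Rx_k\|\le\lambda_k\le f(\bar\theta)^k\lambda_0$, where a bar denotes the mean over $i<k$.

Summing \eqref{eq:potential} with $\phi=\theta_i$ and using $2\log\cosh\Theta\le\Theta^2$, we obtain
\begin{equation}\label{eq:sum}
\Psi(G_k,A)+\sum_{i<k}2\log\cosh(\theta_i-\Theta_i)\le\Psi(G_0,A)+E.
\end{equation}
Since $\log\cosh$ is convex and $\tanh^2\le2\log\cosh$,
\[
\tanh\bar\theta\le\tanh|\bar\theta-\bar\Theta|+\bar\Theta\le\sqrt{\frac{\Psi(G_0,A)+E}k}+\sqrt{\frac Ek}\le\delta.
\]
For $\delta\le\frac16$ this gives $f(\bar\theta)\le\sqrt{\frac{1+\delta}{1-\delta}}\,\frac{2\delta}{1-\delta}\le3\delta$.
\end{proof}

For example, suppose that $T-A$ has Lipschitz constant at most $\epsilon(1-\|A\|^2)$ with $\epsilon\le\frac1{48}$, and let $\Psi=\Psi(0,A)$. By Lemma \ref{lem:angle}, from every starting point,
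\begin{equation}\label{eq:nearlinear}
\|Rx_k\|\le\bigl(12\epsilon+3\sqrt{\Psi/k}\bigr)^k\|Rx_0\|\qquad\text{for all }k\ge144\Psi.
\end{equation}
The dependence on $\Psi$ is optimal already for $\epsilon=0$, as a standard resisting-oracle argument \cite{NY} shows.

\begin{prop}[Lower bound]\label{prop:lower}
Let $k\ge\Psi>0$ and $\dim\HH\ge2k+1$. Consider any method in which $x_0=0$ and each $x_i$ is a function of $Tx_0,\dots,Tx_{i-1}$. There is an affine $T$, whose linear part $A\in\CC$ satisfies $\Psi(0,A)=\Psi$, for which
\[
\|Rx_k\|\ge\tfrac12\bigl(\Psi/2k\bigr)^{k/2}\|Rx_0\|.
\]
\end{prop}
\begin{proof}
Let $\beta=(1-e^{-\Psi/k})^{1/2}$ and $Tx=u_1+\beta\sum_{i=1}^k\ip{u_i}xu_{i+1}$. Here the unit vector $u_{i+1}$ is chosen orthogonal to $u_1,\dots,u_i$ and $x_0,\dots,x_i$. This is consistent, because $Tx_i$ involves only $u_1,\dots,u_{i+1}$. By \eqref{eq:Psi0}, $\Psi(0,A)=\Psi$. The vector $e=\sum_{i=1}^{k+1}\beta^{k+1-i}u_i$ satisfies $\ip e{Tx_k-x_k}=\beta^k$ and $\|e\|^2\le(1-\beta^2)^{-1}\le4$. Finally, $\|Rx_0\|=1$ and $\beta^2\ge\Psi/2k$.
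\end{proof}

\subsection{Nonisolated solutions}
At a nonisolated solution the derivative of $T$ has norm $1$, so it cannot serve as the comparison operator. We work under the following assumption.

\begin{ass}\label{ass:reg}
$T$ is FNE, $R$ is metrically subregular at $x_\star\in\fix T$ with modulus $\gamma$, and $T$ has a compact Fr\'echet derivative $T'$ at $x_\star$.
\end{ass}

Compactness is automatic in $\R^n$. Let $J=I-T'$, let $P$ be the orthogonal projection onto the finite-dimensional space $\NN=\ker J$, and let $Q=I-P$. Since $J$ is monotone, $\ker J^*=\NN$, and hence $PJ=JP=0$. Let
\[
\omega(\varrho)=\sup_{0<\|h\|\le\varrho}\frac{\|R(x_\star+h)-Jh\|}{\|h\|}.
\]
The next lemma shows that the solution set is locally affine and that residuals are orthogonal to it up to second order.

\begin{lem}\label{lem:flat}
Under Assumption \ref{ass:reg} there is $r>0$ such that the subregularity inequality holds on $\bar B(x_\star,r)$ and
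\[
x_\star+(\NN\cap\bar B(0,2r))\subseteq\fix T\subseteq x_\star+\NN.
\]
For any such $r$ and $\|x-x_\star\|\le\varrho\le r$,
\begin{gather}
\|Q(x-x_\star)\|\le\gamma\|Rx\|,\qquad\|PRx\|\le\tfrac1r\|Q(x-x_\star)\|\,\|Rx\|,\label{eq:flat1}\\
\|Rx-J(x-x_\star)\|\le\gamma\bigl(\omega(\varrho)+\sqrt{2\varrho/r}\bigr)\|Rx\|.\label{eq:flat2}
\end{gather}
Moreover, $\|T's\|^2\le\|s\|^2-\gamma^{-2}\|Qs\|^2$ for all $s\in\HH$.
\end{lem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T'Q$, continued by zeros. They are the singular values of $T'$ that are smaller than $1$. For $m\in\mathbb N\cup\{\infty\}$ put
\[
\Psi_m=\sum_{i\le m}\log\frac1{1-\sigma_i^2},
\]
with the convention $\sigma_{\infty+1}=0$. By the lemma, $\Psi_m\le2m\log\gamma$ for finite $m$. Also, $\Psi_\infty<\infty$ if $T'$ is HS.

\begin{thm}[Logarithmic dependence on conditioning]\label{thm:local}
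Suppose that Assumption \ref{ass:reg} holds, and consider Algorithm \ref{alg:QN}.
\begin{enumerate}
\item[(i)] Choose $m$ and $\varrho\le r$ such that $\Psi_m<\infty$ and
\[
\Theta:=32\gamma^3\bigl(\omega(\varrho)+\sqrt{\varrho/r}\bigr)+2\gamma^2\sigma_{m+1}\le\tfrac1{24}.
\]
Let $k_0=1+\lceil144\Psi_m\rceil$. If $\|x_0-x_\star\|\le\varrho/(41\gamma^3k_0^{5/2})$, then $(x_k)$ converges to a fixed point and
\[
\|Rx_k\|\le\bigl(6\Theta+3\sqrt{\Psi_m/k}\bigr)^k\|Rx_0\|\qquad\text{for all }k\ge k_0.
\]
\item[(ii)] Let $\HH=\R^n$, suppose that $T$ has an $L$-Lipschitz Jacobian on $\bar B(x_\star,r)$, and put $\bar n=n\log(2\gamma)$. There is an absolute constant $c_0>0$ such that, if $\|x_0-x_\star\|\le c_0\min\{r,1/L\}\gamma^{-9}\bar n^{-7/2}$, then
\[
\|Rx_k\|\le\Bigl(\frac{36\,n\log(2\gamma)}k\Bigr)^{k/2}\|Rx_0\|\qquad\text{for all }k\ge144\bar n.
\]
\end{enumerate}
\end{thm}
\begin{proof}
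See Appendix \ref{app:local}.
\end{proof}

In (i), $\Theta$ can be made arbitrarily small by the choice of $m$ and $\varrho$.

\section{Global and superlinear convergence}\label{sec:global}
As in \cite{TP}, we combine fast steps of summable length with Fej\'erian safeguard steps. The fast steps are judged in blocks, in the manner of the watchdog technique \cite{watchdog}, since the residual may grow while the model is being learned.

\begin{alg}[Globalized scheme]\label{alg:global}
Given $z_1\in\HH$ and $D>0$, perform the following stages for $j=1,2,\dots$:
\begin{enumerate}
\item Run Algorithm \ref{alg:QN} from $x_0=z_j$. Stop it at the first index $k=k_j\ge2^j$, if there is one, such that
\[
\|Rx_k\|>2^{-k}\|Rz_j\|\qquad\text{or}\qquad\tr(W_k-I)>\exp(2^j).
\]
\item Let $z=x_{k_j}$ if $\|Rx_{k_j}\|\le\|Rz_j\|$ and $\|x_{k_j}-z_j\|\le D/j^2$. Otherwise let $z=z_j$.
\item Set $z_{j+1}=T^{k_j}z$.
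\end{enumerate}
\end{alg}

The \emph{main sequence} is $(z_j)$ if every run stops, and the sequence $(x_k)$ of the last run otherwise. Let $\varepsilon_N$ be the smallest residual norm seen in the first $N$ evaluations of $T$.

\begin{thm}[Convergence of Algorithm \ref{alg:global}]\label{thm:global}
Let $T$ be FNE with $\fix T\ne\emptyset$.
\begin{enumerate}
\item[(i)] The main sequence converges weakly to some $x_\star\in\fix T$, and $\varepsilon_N=O(N^{-1/2})$.
\end{enumerate}
Suppose further that the convergence is strong, as it is in finite dimension, and that $R$ is metrically subregular at $x_\star$. Then:
\begin{enumerate}
\item[(ii)] $(\varepsilon_N)$ converges $R$-linearly.
\item[(iii)] If $T$ has a compact Fr\'echet derivative at $x_\star$, then $(\varepsilon_N)$ converges $R$-superlinearly, that is, $\varepsilon_N^{1/N}\to0$.
\item[(iv)] If moreover this derivative is HS and $\omega(\varrho)=O(\varrho^\nu)$ for some $\nu>0$, then there is a last run. In that run the operators $(I-G_k)^{-1}$ are bounded, $x_{k+1}=x_k-(I-G_k)^{-1}Rx_k$ for large $k$, and $\|Rx_{k+1}\|/\|Rx_k\|\to0$.
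\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:global}.
\end{proof}

The calm semidifferentiability assumed in \cite{TP} implies $\omega(\varrho)=O(\varrho)$ \cite[Lem.~2.2]{IK}. Part (iv) therefore covers every problem treated by the Broyden theorem of \cite{TP}, and boundedness of the inverses is now a conclusion. The hypotheses of part (iii) are weak enough to hold generically.

\begin{cor}[Generic superlinear convergence]\label{cor:generic}
Let $T:\R^n\to\R^n$ be any FNE operator. For Lebesgue almost every $b$ such that $T+b$ has a fixed point, Algorithm \ref{alg:global} applied to $T+b$ satisfies $\varepsilon_N^{1/N}\to0$ from every starting point.
\end{cor}
\begin{proof}
Let $Z$ be the set where $R$ is not differentiable or has a singular Jacobian. By Rademacher's theorem and the area formula, $R(Z)$ is a null set. For $b\notin R(Z)$, the map $R-b$ has a nonsingular derivative at each of its zeros, and is thus metrically subregular there.
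\end{proof}

\section{Monotone inclusions}\label{sec:monotone}
For a linear operator $B$, let $B_s$ and $B_a$ denote its symmetric and skew parts. The substitution $v=(s+y,s-y)$ gives $[v,v]=4\ip sy$. It maps the graphs of bounded strongly monotone operators $B$ onto the graphs of the operators $G=(I-B)(I+B)^{-1}\in\CC$. All of Section \ref{sec:update} therefore applies in the variables $(s,y)$.

In these variables $\LL_G^-=\{(b,-B^*b):b\in\HH\}$ and $|v_-|=\|y-Bs\|_{B_s^{-1}}$. The update becomes
\begin{equation}\label{eq:monupdate}
B^+=B+\frac{(y-Bs)\otimes(y+B^*s)}{\ip sy+\ip s{Bs}},
\end{equation}
and it preserves strong monotonicity whenever $\ip sy>0$. Like the form $\ip sy$, it is invariant under the changes of variables $(s,y)\mapsto(Us,(U^*)^{-1}y)$. The inverse $B^{-1}$ obeys the same formula with $s$ and $y$ exchanged. The potential between $I$ and a strongly monotone $A$ is
\begin{equation}\label{eq:monPsi}
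\Psi=\log\det\bigl(I+\tfrac14A_s^{-1/2}(I-A)(I-A)^*A_s^{-1/2}\bigr).
\end{equation}
Expanding the squares in \eqref{eq:angle} shows that, for $s\ne0$, the pair $(s,y)$ is positive and makes an angle of at most $\tau$ with $B$ if and only if
\begin{equation}\label{eq:ball}
\|y-(\cosh(2\tau)B_s+B_a)s\|_{B_s^{-1}}\le\sinh(2\tau)\|s\|_{B_s}.
\end{equation}

Consider now the inclusion $0\in Fx+Mx$, where $F$ is single-valued and $M$ is maximally monotone. Fix $\vartheta\ge0$, let $c=\cosh2\vartheta$ and $\rho=\tanh2\vartheta$, and write $\hat B=cB_s+B_a$. Starting from $B_0=I$ and $x_0\in\dom M$, define $x_{k+1}$ by
\begin{equation}\label{eq:Josephy}
0\in Fx_k+\hat B_k(x_{k+1}-x_k)+Mx_{k+1}.
\end{equation}
This is a quasi-Newton step in the sense of Josephy \cite{Josephy}. It has a unique solution because $\hat B_k$ is strongly monotone. Let $s_k=x_{k+1}-x_k$ and $y_k=Fx_{k+1}-Fx_k$, and let $\theta_k$ be the angle of this pair with $B_k$. We take $B_{k+1}$ to be the damped update with $\phi_k=\max\{\theta_k-\vartheta,0\}$. The residuals are $g_{k+1}=y_k-\hat B_ks_k\in(F+M)x_{k+1}$, and $g_0$ is any element of $(F+M)x_0$.

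\begin{thm}[Global rate without differentiability]\label{thm:monotone}
Suppose that some strongly monotone linear $A$, with $A-I$ HS, satisfies
\begin{equation}\label{eq:precond}
\|Fx-Fx'-\hat A(x-x')\|_{\hat A_s^{-1}}\le\rho\|x-x'\|_{\hat A_s}\qquad\text{for all }x,x'\in\dom M.
\end{equation}
Then, with $\Psi$ as in \eqref{eq:monPsi},
\[
\|g_k\|\le\bigl(\rho+8\sqrt{\Psi/k}\bigr)^k\|g_0\|\qquad\text{for all }k\ge100\Psi.
\]
\end{thm}
\begin{proof}
By \eqref{eq:ball}, condition \eqref{eq:precond} says that every pair $(s_i,y_i)$ makes an angle of at most $\vartheta$ with $A$. Inequality \eqref{eq:potential} with $\Theta=\vartheta$ gives $\sum_{i<k}2\log\cosh\phi_i\le\Psi$. As in Theorem \ref{thm:master}, the mean of the $\phi_i$ then satisfies $\tanh\bar\phi\le\delta:=\sqrt{\Psi/k}$.

Let $S_i=(B_i)_s$. Monotonicity of $M$ between $x_i$ and $x_{i+1}$ gives $c\|s_i\|_{S_i}^2\le-\ip{g_i}{s_i}$, so $c\|s_i\|_{S_i}\le\|g_i\|_{S_i^{-1}}$. By \eqref{eq:ball} with $\tau=\vartheta+\phi_i$ and the triangle inequality,
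\[
\|g_{i+1}\|_{S_i^{-1}}\le(e^{2\tau}-c)\|s_i\|_{S_i}\le\bigl((1+\rho)e^{2\phi_i}-1\bigr)\|g_i\|_{S_i^{-1}}.
\]
The last factor is log-concave in $\phi_i$. Lemma \ref{lem:norm}, applied to $(s,y)=(0,g)$, shows that the norms $\|\cdot\|_{S_i^{-1}}$ and $\|\cdot\|_{S_{i+1}^{-1}}$ differ by a factor of at most $e^{\phi_i}$. We use this once at each step, and once more to return to the original norm. With $q=e^{2\bar\phi}\le\frac{1+\delta}{1-\delta}$ we obtain $\|g_k\|\le\beta^k\|g_0\|$, where
\[
\beta=q\bigl((1+\rho)q-1\bigr)=\rho+(q-1)\bigl((1+\rho)(q+1)-1\bigr).
\]
For $\delta\le\frac1{10}$ this is at most $\rho+8\delta$.
\end{proof}

Every strongly monotone Lipschitz operator $F$ satisfies \eqref{eq:precond} with $A=I$ when $\vartheta$ is large enough. For symmetric $\hat A$, the condition says that $I-\hat A^{-1}F$ is a $\rho$-contraction in the norm $\|\cdot\|_{\hat A}$. The scheme thus approaches the rate guaranteed for forward-backward splitting in the metric $\hat A$, knowing $\rho$ but not $\hat A$. In $\R^n$, if $\|A\|\le1$ and $A_s\succeq\mu I$, then $\Psi\le n\log(1+1/\mu)$. For $M\ne0$ the bound counts evaluations of $F$ and solutions of \eqref{eq:Josephy}, and the latter may be expensive.

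\section{Comparisons with other methods}\label{sec:comparisons}
\subsection{Secant methods for nonsymmetric equations}
The usual analysis of Broyden's method, followed in \cite{TP}, controls the error of the model in the Frobenius norm. Converting this into a decrease of the residual costs a factor $\gamma$ at every step. Lin, Ye and Zhang \cite{LYZ} obtain the rate $k^{-k/2}$ by starting close to a nonsingular Jacobian. Jiang and Mokhtari \cite{JM} allow an arbitrary starting point for strongly monotone equations with condition number $\kappa$, using online learning with a constraint on the matrices. Their contraction factor is of order $\kappa\sqrt{n/k}$, so it is small only for $k\gtrsim n\kappa^2$. Theorem \ref{thm:local} replaces this threshold by $n\log2\gamma$ and drops strong monotonicity, but it is local whereas their result is global. Liu and Luo \cite{LL} dispense with an accurate initial estimate by means of randomized quasi-Gauss-Newton updates.

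In Hilbert spaces, superlinear convergence of Broyden-like methods under compactness goes back to Griewank \cite{Griewank}, for nonsingular derivatives. The rows of the model that stay frozen at a nonisolated solution play the role of the augmented Jacobian of Walker and Watson \cite{WW} for underdetermined systems.

\subsection{BFGS and determinant potentials}
Our analysis is modeled on the trace-determinant potential of Byrd and Nocedal \cite{BN} and on the logarithmic bounds of Rodomanov and Nesterov \cite{RN}. Global nonasymptotic bounds for BFGS are given in \cite{JJM}. All these results use symmetry. The damping of Section \ref{sec:monotone} is in the spirit of Powell's damped BFGS update \cite{Powell78}. A definite analogue of the Pythagorean identity, with ordinary rotations of subspaces, appears in subspace tracking \cite{ZB}.

\subsection{Newton and Krylov methods}
Superlinear convergence to nonisolated solutions is known for methods that have access to derivatives or generalized Jacobians, see \cite{CD,LW}. In $\R^n$ a Jacobian can also be approximated with $n$ extra evaluations, so The\-o\-rem~\ref{thm:local}(ii) is a statement about what secant information alone can achieve. Part (i) does not involve the dimension. For linear problems, GMRES satisfies dimension-free superlinear bounds in terms of singular values \cite{Moret}. Estimate \eqref{eq:nearlinear} and Theorem \ref{thm:monotone} show that bounds of this kind survive nonsmooth nonlinear perturbations, with a single-loop method.

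\section{Conclusions}
Replacing $s$ by $s-G^*t$ in Broyden's formula gives an update that respects nonexpansiveness in the way BFGS respects convexity. It leads to superlinear convergence at nonisolated fixed points under assumptions on the problem alone, and the conditioning enters the cost of learning the model only through a logarithm.

The results have two limitations. The neighborhoods in Theorem \ref{thm:local} shrink polynomially with $\gamma$, and for a general nonexpansive operator the guarantee outside them is only that of the KM scheme. Also, we have compared guarantees and not observed performance, so the practical merit of \eqref{eq:update} relative to Broyden's update remains to be tested.

\appendix
\section{Proofs of Section \ref{sec:QN}}\label{app:local}
\begin{proof}[Proof of Lemma \ref{lem:flat}]
Translate so that $x_\star=0$. The set $\fix T$ is convex, so differentiating $R$ along its segments shows that $\fix T\subseteq\NN$. Suppose that $0$ is not interior to $\fix T$ relative to the finite-dimensional space $\NN$. Then some unit vector $e\in\NN$ satisfies $\ip ez\le0$ for all $z\in\fix T$. Hence $\dist(\tau e,\fix T)\ge\tau$ for $\tau>0$, while $\|R(\tau e)\|=o(\tau)$. This contradicts subregularity, so $r$ exists.

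Let $\|x\|\le\varrho\le r$. Then $\dist(x,\fix T)=\|Qx\|$, and therefore $\|Rx\|\le\|Qx\|\le\gamma\|Rx\|$. For every unit vector $e\in\NN$ the point $Px+re$ is fixed, so monotonicity gives $\ip{Rx}{Qx-re}\ge0$. This proves \eqref{eq:flat1}.

In particular, $\|PRx\|$ and $\|PR(Qx)\|$ are both at most $\|Qx\|^2/r$. By firm nonexpansiveness,
\[
\|Rx-R(Qx)\|^2\le\ip{Rx-R(Qx)}{Px}\le\frac{2\varrho}r\|Qx\|^2.
\]
Adding $\|R(Qx)-Jx\|\le\omega(\varrho)\|Qx\|$ proves \eqref{eq:flat2}. Finally, differentiating at $0$ gives $\|Qs\|\le\gamma\|Js\|$ and $\|T's\|^2+\|Js\|^2\le\|s\|^2$.
\end{proof}

The next lemma says that the block $PG_k$ is almost frozen. It confines the steps to a subspace on which $T'$ is a strict contraction, and this provides the comparison operator.

\begin{lem}\label{lem:frozen}
Suppose that Assumption \ref{ass:reg} holds. Let $C\in\CC$ satisfy $PC=C$, let $\Pi$ be the orthogonal projection onto $\ker(P-C)$, and put $A_C=T'\Pi$. Then $1-\|A_C\|^2\ge(1-\|C\|^2)/\gamma^2$. If the points $x_k$ and $w_k$ of Algorithm \ref{alg:QN} lie in $\bar B(x_\star,\varrho)$ with $\varrho\le r$, then
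\begin{align}
\|P(G_{k+1}-G_k)\|&\le\frac{6\gamma}r\|s_k\|,\label{eq:frozen}\\
\|t_k-A_Cs_k\|&\le\frac{10\gamma\bigl(\omega(\varrho)+\sqrt{\varrho/r}\bigr)+\|PG_k-C\|}{1-\|C\|}\,\|s_k\|.\label{eq:error}
\end{align}
\end{lem}
\begin{proof}
On $\ker(P-C)$ we have $\|Qs\|^2\ge(1-\|C\|^2)\|s\|^2$, so the bound on $\|A_C\|$ follows from Lemma \ref{lem:flat}.

Since $\|I-G_k\|\le2$, we have $\|Rx_k\|\le2\|s_k\|$ and $\|Rw_k\|\le3\|s_k\|$. The correction $G_{k+1}-G_k$ has norm at most $2$, and its range lies in the span of $t_k-G_ks_k=-Rw_k$. By \eqref{eq:flat1},
\[
\|P(G_{k+1}-G_k)\|\le2\,\frac{\|PRw_k\|}{\|Rw_k\|}\le\frac{2\gamma}r\|Rw_k\|,
\]
which gives \eqref{eq:frozen}.

Applying \eqref{eq:flat2} at $x_k$ and $w_k$ yields $\|t_k-T's_k\|\le5\gamma(\omega(\varrho)+\sqrt{2\varrho/r})\|s_k\|$. The restriction of $P-C$ to $\NN$ maps onto $\NN$, with an inverse of norm at most $1/(1-\|C\|)$. Hence
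\[
\|T's_k-A_Cs_k\|\le\dist\bigl(s_k,\ker(P-C)\bigr)\le\frac{\|(P-C)s_k\|}{1-\|C\|}.
\]
Here $(P-C)s_k=(PG_k-C)s_k-PRx_k$, and $\|PRx_k\|\le2\varrho\|s_k\|/r$ by \eqref{eq:flat1}. Combining these estimates proves \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(i) For $C=0$ we have $A_C=T'Q$. Let $A$ be its singular value expansion truncated after $m$ terms. Then $\|A-A_C\|\le\sigma_{m+1}$, $1-\|A\|^2\ge\gamma^{-2}$, and $\Psi(0,A)=\Psi_m$. We show by induction that
\begin{equation}\label{eq:induction}
\|t_i-As_i\|\le\frac\Theta{2\gamma^2}\|s_i\|\qquad\text{for all }i.
\end{equation}
Suppose that this holds for $i<k$. By Lemma \ref{lem:angle}, these pairs satisfy $\angle(v_i,A)\le\Theta$ and $[v_i,v_i]\ge\|s_i\|^2/(4\gamma^2)$. Identity \eqref{eq:Gamma}, with the zero operator in place of $A$, gives $W_{i+1}\preceq W_i+t_i\otimes t_i/[v_i,v_i]$. Hence $\|W_i\|\le4\gamma^2(i+1)$ for $i\le k$.

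Step 3 ensures that $\|Rx_i\|\le\|W_i\|^{1/2}\|Rx_0\|$. For $k_0\le i\le k$, Theorem \ref{thm:master} applies with $\delta=2\Theta+\sqrt{\Psi_m/i}\le\frac16$. It gives the asserted rate at index $i$, and in particular $\|Rx_i\|\le2^{-i}\|Rx_0\|$. By \eqref{eq:H}, for $i\le k$,
\begin{equation}\label{eq:steps}
\frac{\|s_i\|}{\|Rx_0\|}\le\begin{cases}16\gamma^3k_0^{3/2}&\text{if }i<k_0,\\8\gamma^2(i+1)2^{-i}&\text{if }i\ge k_0,\end{cases}
\qquad\text{so}\qquad\sum_{i\le k}\|s_i\|\le40\gamma^3k_0^{5/2}\|Rx_0\|.
\end{equation}
Since $\|Rx_0\|\le\|x_0-x_\star\|$, all the points $x_i$ and $w_i$ with $i\le k$ lie in $\bar B(x_\star,\varrho)$. Summing \eqref{eq:frozen} gives $\|PG_k\|\le6\gamma\varrho/r$. Now \eqref{eq:error} with $C=0$ yields
\[
\|t_k-As_k\|\le\Bigl(16\gamma\bigl(\omega(\varrho)+\sqrt{\varrho/r}\bigr)+\sigma_{m+1}\Bigr)\|s_k\|,
\]
which is \eqref{eq:induction} for $i=k$.

For $k\ge k_0$ we have $\|Rx_{k+1}\|<\|Rx_0\|$, so $x_{k+1}=w_k$. By \eqref{eq:steps} the iterates converge, and their limit $\bar x$ is a fixed point.

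(ii) In this part all implied constants are absolute. Take $m=n$ and $\varrho=41\gamma^3k_0^{5/2}\|x_0-x_\star\|$. Then $k_0=O(\bar n)$ and
\begin{equation}\label{eq:small}
\gamma^6k_0(L+1/r)\varrho=O(c_0).
\end{equation}
As $\omega(\varrho)\le L\varrho$, part (i) applies when $c_0$ is small, and we may assume that $\varrho\le r/4$. Assumption \ref{ass:reg} and Lemma \ref{lem:flat} then hold at $\bar x$, with the same $\gamma$ and $P$ and with radius $r/2$.

By \eqref{eq:frozen}, $PG_k$ converges to some $C$ with $\|C\|\le6\gamma\varrho/r\le\frac12$. Put $\varrho_k=2\varrho$ for $k<k_0$ and $\varrho_k=\sum_{i\ge k}\|s_i\|$ for $k\ge k_0$. Then $x_k,w_k\in\bar B(\bar x,\varrho_k)$ and $\|PG_k-C\|\le6\gamma\varrho_k/r$. By \eqref{eq:steps}, $\sum_k\varrho_k=O(k_0\varrho)$.

Let $A_C$ be the operator of Lemma \ref{lem:frozen} at $\bar x$. It satisfies $1-\|A_C\|^2\ge1/(2\gamma^2)$, so $\Psi(0,A_C)\le2\bar n$. By \eqref{eq:error}, \eqref{eq:small} and Lemma \ref{lem:angle},
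\[
\angle(v_k,A_C)^2=O\bigl(\gamma^6(L+1/r)\varrho_k\bigr).
\]
The sum of these squares is $O(c_0)$, hence at most $\bar n/16$ for small $c_0$. Theorem \ref{thm:master} applies with $\delta\le2\sqrt{\bar n/k}$ and gives the claim.
\end{proof}

\section{Proofs of Section \ref{sec:global}}\label{app:global}
\begin{proof}[Proof of Theorem \ref{thm:global}]
\emph{Case 1: some run never stops.} In that run $(W_k)$ is bounded and $\|Rx_k\|=O(2^{-k})$. Thus $x_{k+1}=w_k$ for large $k$, and $\|s_k\|=O(2^{-k})$ by \eqref{eq:H}. The iterates converge strongly to a fixed point $x_\star$, with $\|x_k-x_\star\|=O(2^{-k})$. This proves (i) and (ii).

Under the hypotheses of (iii), \eqref{eq:frozen} shows that $\|PG_k-C\|=O(2^{-k})$ for some $C$ with $\|C\|\le\sup_k\|G_k\|<1$. By \eqref{eq:error}, $\|t_k-A_Cs_k\|=o(\|s_k\|)$. Let $0<\epsilon<\frac1{12}$. Since $A_C$ is compact, Lemma \ref{lem:angle} shows that a finite-rank truncation $A$ of $A_C$ satisfies $\angle(v_k,A)\le\epsilon$ for all large $k$. Each $G_k$ has finite rank, so $\Psi(G_k,A)<\infty$. Theorem \ref{thm:master}, started at a large index, gives $\limsup_k\|Rx_k\|^{1/k}\le6\epsilon$. This proves (iii).

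Under the hypotheses of (iv), $A_C$ is HS and the angles $\angle(v_k,A_C)$ decay geometrically. Then \eqref{eq:sum} implies $\theta_k\to0$. By \eqref{eq:step}, for large $k$,
\[
\|Rx_{k+1}\|\le(e^{2\theta_k}-1)\|W_k\|^{1/2}\|Rx_k\|=o(\|Rx_k\|).
\]

\emph{Case 2: every run stops.} We first relate stages to evaluations. Let $K_j=\sum_{i<j}k_i\ge2^j-2$. Suppose that evaluation $N$ occurs in stage $j$, when $k$ iterations of the $j$-th run are complete. Then $N\le3(K_j+k)+1$, and
\begin{equation}\label{eq:count}
\begin{cases}N\le6K_j+7\text{ and }\varepsilon_N\le\|Rz_j\|&\text{if }k\le2^j,\\
\varepsilon_N\le\|Rx_{k-1}\|\le2^{1-k}\|Rz_j\|&\text{if }k>2^j.\end{cases}
\end{equation}

(i) The sequence $(\|Rz_j\|)$ is nonincreasing. For $\bar z\in\fix T$, firm nonexpansiveness gives
\[
\|z_{j+1}-\bar z\|^2\le\bigl(\|z_j-\bar z\|+D/j^2\bigr)^2-k_j\|Rz_{j+1}\|^2.
\]
Hence $(z_j)$ is bounded and quasi-Fej\'er with respect to $\fix T$, and $\sum_jk_j\|Rz_{j+1}\|^2<\infty$. In particular $\|Rz_j\|^2=O(1/K_j)$, so $\varepsilon_N=O(N^{-1/2})$ by \eqref{eq:count}. A quasi-Fej\'er sequence whose residuals vanish converges weakly to a fixed point \cite[\S III-B]{TP}.

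(ii) For large $j$, all the KM steps of stage $j$ take place in the region of subregularity. Each of them reduces the distance to $\fix T$ by the factor $(1-\gamma^{-2})^{1/2}$. Thus
\[
\|Rz_{j+1}\|\le\gamma(1-\gamma^{-2})^{k_j/2}\|Rz_j\|\le\beta^{k_j}\|Rz_j\|
\]
for some $\beta\in[\frac12,1)$ and all large $j$. By \eqref{eq:count}, $\varepsilon_N=O(\beta^{N/6})$.

(iii) Let $\beta\in(0,\frac12]$, and choose $m$ and $\varrho$ in Theorem \ref{thm:local}(i) so that $6\Theta\le\beta/2$. For large $j$ the theorem applies to the $j$-th run and gives $\|Rx_k\|\le\beta^k\|Rz_j\|$ for all $k\ge2^j$. By \eqref{eq:steps} and (i), $\|x_{k_j}-z_j\|=O(\|Rz_j\|)=O(2^{-j/2})$, so $x_{k_j}$ is accepted at step 2 for large $j$. As before, $\varepsilon_N=O(\beta^{N/6})$. Since $\beta$ is arbitrary, $\varepsilon_N^{1/N}\to0$.

(iv) We show that Case 2 cannot occur. Take $\beta=\frac12$ in the previous paragraph. For large $j$, the $j$-th run can then be stopped only by the trace test. In what follows, implied constants do not depend on $j$ or $i$.

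The KM steps from a point $z$ move it by at most $2\dist(z,\fix T)\le2\gamma\|Rz\|$. Together with \eqref{eq:steps}, this shows that each late stage moves its starting point by at most a constant times the residual there. These residuals at least halve from one stage to the next, so
\[
\|x_{k_j}-x_\star\|=O(\|Rx_{k_j}\|)=O(2^{-k_j}\|Rz_j\|).
\]
Put $C=PG_{k_j}$. By \eqref{eq:steps} and \eqref{eq:frozen}, for all $i<k_j$,
\[
\|x_i-x_\star\|+\|w_i-x_\star\|+\|PG_i-C\|=O(2^{-i/2}\|Rz_j\|).
\]
Taking $i=0$ shows that $\|C\|\le\frac12$ for large $j$. The operator $A=A_C$ then satisfies $1-\|A\|^2\ge1/(2\gamma^2)$ and $\|A\|_{\rm HS}\le\|T'\|_{\rm HS}$. By \eqref{eq:error}, Lemma \ref{lem:angle} and $\omega(\varrho)=O(\varrho^\nu)$, we have $\sum_{i<k_j}\angle(v_i,A)^2\le1$ for large $j$. With $G=G_{k_j}$, Theorem \ref{thm:master} gives
\[
\Psi(G,A)\le\Psi(0,A)+1\le2\gamma^2\|T'\|_{\rm HS}^2+1.
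\]
Consequently $\tr\Gamma(G,A)\le e^{\Psi(G,A)}=O(1)$. By the definition of $\Gamma$ and by \eqref{eq:Hua},
\[
\|G-A\|_{\rm HS}^2\le\tr\Gamma(G,A),\qquad\|W_G\|\le\frac{1+\|\Gamma(G,A)\|}{(1-\|A\|)^2}.
\]
Therefore $\tr(W_G-I)\le\|W_G\|\,\|G\|_{\rm HS}^2=O(1)$. For large $j$ this is smaller than $\exp(2^j)$, so the trace test cannot have stopped the run, a contradiction.
\end{proof}

\end{document}
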